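# A Quarter-Power Law for Mean Shift Interacting Particles on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift interacting particles (MSIP) is a preconditioned gradient method that places $M$ weighted particles so as to minimize the maximum mean discrepancy (MMD) to a target. We determine its running time, up to factors polynomial in $M$, for a Gaussian kernel of fixed bandwidth and a target spread over an interval. The steps stay below the stability limit, and the start is drawn from a polynomially small cube around a near-optimal configuration. With high probability, MSIP takes $\varepsilon_M^{-2}$ iterations to come within a polynomial factor of the optimal error $\varepsilon_M=e^{-M\log M+O(M)}$. Along the way, its error decays like $T^{-1/4+o(1)}$ in the total step length $T$. Gradient descent without the preconditioner takes $\varepsilon_M^{-1-o(1)}$ iterations, so here the preconditioner squares the running time. We also construct starts from which the Wasserstein–Fisher–Rao particle system needs time $\varepsilon_M^{-2}$, up to polynomial factors. Finally, for two classes of kernels and smooth targets in any dimension, we prove a similar barrier for the linearization of MSIP at accurate fixed points.

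## 1 INTRODUCTION

Quantization replaces a probability measure $\pi$ by a few weighted points. When the points are meant for numerical integration, a natural criterion is the MMD, the worst integration error over the unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$. For a configuration $Y=(y_1,\dots,y_M)$ in $\mathbb R^d$, set

$$\varepsilon(Y)=\min_{w\in\mathbb R^M}\mathrm{MMD}\Big(\pi,\sum_{i=1}^M w_i\delta_{y_i}\Big),\qquad F_M=\tfrac12\varepsilon^2,\qquad \varepsilon_M=\inf_Y\varepsilon(Y).$$

Belhadji, Sharp and Marzouk (2025) proposed two algorithms for this problem: a Wasserstein–Fisher–Rao interacting particle system (WFR-IPS), and MSIP, a descent on $F_M$ whose preconditioner generalizes that of mean shift. They prove descent properties for both and report near-optimal errors in experiments. From the case $M=1$, they argue that MSIP should be faster than plain gradient descent on $F_M$, which they call DMGD. They leave convergence rates open.

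We ask what rates are possible. Our **main contributions** are the following.

- For the Gaussian kernel and a target spread over an interval, we give two-sided bounds on the error along the nonlinear trajectories of MSIP and DMGD. They hold for large $M$, stable steps, and most starts near a Gauss quadrature rule, and they match up to polynomial factors (Theorem 3.3).
- For the same kernel and targets, we construct open sets of starts on which WFR-IPS stalls. On these sets MSIP also stalls, for a shorter time, under every schedule that decreases the MMD (Proposition 3.5).
- In any dimension, at a fixed point with small error $\varepsilon$, the linearization of MSIP with step $\eta$ has an eigenvalue of at least $1-C\eta\varepsilon^2$. We prove this for Matérn kernels and targets whose log-density has bounded derivatives. Up to a logarithm, we also prove it for Gaussian kernels, Gaussian targets and positive weights (Theorem 3.6).

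The table previews the first result, with factors $M^{O(1)}$ omitted.

| | MSIP | DMGD |
|---|---|---|
| Error reduction after total step length $T$ | $T^{-1/4+o(1)}$ | $T^{-1/2+o(1)}$ |
| Iterations to reach error $M^{O(1)}\varepsilon_M$ | $\varepsilon_M^{-2}$ | $2^M\varepsilon_M^{-1}=\varepsilon_M^{-1-o(1)}$ |

Thus MSIP needs about as many iterations as Monte Carlo needs samples to reach the same accuracy.

Section 2 reviews the algorithms and earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $|u|_S^2=u^\top Su$, and $f(Y)=(f(y_i))_i$. The kernel matrix is $\boldsymbol K=(\kappa(y_i,y_l))_{i,l}$, and $v_0=\int\kappa(x,\cdot)\,d\pi(x)$. The optimal weights are $\hat w=\boldsymbol K^{-1}v_0(Y)$, and $\hat W=\operatorname{diag}(\hat w)$.

## 2 BACKGROUND AND RELATED WORK

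### 2.1 The algorithms

Suppose that $\nabla_2\kappa(x,y)=(x-y)\bar\kappa(x,y)$, and let $\bar{\boldsymbol K}$ be the kernel matrix of $\bar\kappa$. By Theorem 3.4 of Belhadji et al. (2025), damped MSIP is the iteration

$$Y^{(t+1)}=Y^{(t)}-\eta_t\,P(Y^{(t)})^{-1}\nabla F_M(Y^{(t)}),\qquad P=\hat W\bar{\boldsymbol K}\hat W. \tag{1}$$

DMGD replaces $P$ by a constant multiple of the identity. WFR-IPS moves the nodes together with free weights $\tilde w_i$:

$$\dot y_i=-c_{\rm tr}\nabla f_t(y_i),\qquad \dot{\tilde w}_i=-\tilde w_if_t(y_i),\qquad f_t=\sum_l\tilde w_l\kappa(y_l,\cdot)-v_0, \tag{2}$$

where $c_{\rm tr}>0$ is a fixed transport speed.

Eliminating the weights is an instance of variable projection (Golub and Pereyra, 1973). The associated Gauss–Newton approximation of $\nabla^2F_M$ (Kaufman, 1975) is, for $d=1$,

$$H_{il}=\hat w_i\hat w_l\,\partial_1\partial_2\kappa_Y(y_i,y_l),\qquad \kappa_Y(x,x')=\kappa(x,x')-\kappa(x,Y)\boldsymbol K^{-1}\kappa(Y,x').$$

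### 2.2 Convergence guarantees

For the Gaussian kernel and positive initial weights, Proposition 3.5 of Belhadji et al. (2025) provides steps along which MSIP does not increase the MMD. Their follow-up (2026) adds regularization and treats unnormalized densities.

The work closest to our setting is by Logarajah, Knoblauch and Sharrock (2026). For the Gaussian kernel and compactly supported targets on the line, they show that all local minima of $F_M$ are accurate when $M$ is large. Their results concern the landscape, and ours the time needed to descend it. Chen et al. (2025) study stationary MMD points and their computation by noisy descent, and Chizat et al. (2026) prove rates for mean-field flows. We know of no earlier lower bound on the running time of (1).

Among the classical algorithms, the local rate of Gaussian mean shift was analyzed by Carreira-Perpiñán (2007). Lloyd's algorithm for the uniform law on an interval contracts at rate $1-\Theta(M^{-2})$ (Du et al., 1999).

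### 2.3 Gaussian kernels and polynomials

Karvonen and Särkkä (2020) relate optimal Gaussian-kernel quadrature to Gauss quadrature in the flat limit, and Karvonen et al. (2021) prove error bounds through weighted polynomials. Our preliminary Proposition 3.2 uses these ideas.

Barthelmé and Usevich (2021) describe the eigenvectors of flat kernel matrices by discrete orthogonal polynomials. We combine this viewpoint with the degree-reversing duality of such polynomials (de Boor and Saff, 1986). Our eigenvector estimates are in the spirit of the theory of graded matrices (Barlow and Demmel, 1990).

## 3 MAIN RESULTS

Section 3.1 describes typical trajectories on an interval. Section 3.2 treats other schedules and WFR-IPS, and Section 3.3 treats higher dimensions.

### 3.1 The error along a trajectory

**Assumption 3.1.** The dimension is $d=1$, and $\kappa(x,y)=e^{-(x-y)^2/(2\sigma^2)}$. The probability measure $\pi$ is supported on $[-1,1]$ and gives mass at least $M^{-A}$ to every closed subinterval of length $1/(8M^2)$.

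We fix $\sigma$ and $A$ and let $M$ grow. With $A=3$, the assumption covers every density bounded below on $[-1,1]$. With high probability, it also covers the empirical measure of $M^3$ samples from such a density.

Let $Z$ be the nodes of the $M$-point Gauss rule for the measure $e^{-x^2/(2\sigma^2)}\pi(dx)$, and put

$$\gamma_n=\frac{1}{(2\sigma)^n\sqrt{n!}}.$$

**Proposition 3.2.** Under Assumption 3.1, there is $C=C(\sigma,A)$ such that $M^{-C}\gamma_{2M}\le\varepsilon_M\le\varepsilon(Z)\le M^C\gamma_{2M}$ for large $M$.

For DMGD we take $P=\gamma_M^2I$, which only fixes the unit of step length. Let $\lambda_0(Y)$ be the largest eigenvalue of $P^{-1}H$. We call a step *stable* if

$$0<\eta_t\,\lambda_0(Y^{(t)})\le 2-1/M.$$

This is the usual stability range of a gradient method, less a margin of $1/M$. Let $T_t=\sum_{s<t}\eta_s$. For $0\le j<M$, define the time scales

$$\tau_j=\Big(\frac{\gamma_{M-1-j}}{\gamma_{M+j}}\Big)^2\ \text{ for MSIP},\qquad \tau_j=\Big(\frac{\gamma_M}{\gamma_{M+j}}\Big)^2\ \text{ for DMGD},$$

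and let $j(T)=\min\{j:\tau_j\ge T\}$.

**Theorem 3.3.** There is $a_0=a_0(\sigma,A)$ such that, for each $a\ge a_0$, the following holds with some $C=C(\sigma,A,a)$ and all large $M$. Under Assumption 3.1, run MSIP or DMGD from a uniformly random point of $Z+[-M^{-a},M^{-a}]^M$. With probability at least $1-1/M$, for every sequence of stable steps and every $t$ with $T_t\le M^{-4a}\tau_{M-1}$,

$$M^{-C}\gamma_{M+j(T_t)}\ \le\ \varepsilon(Y^{(t)})\ \le\ M^{C}\gamma_{M+j(T_t)}. \tag{3}$$

Throughout this range the nodes are distinct, the weights are positive, the error is nonincreasing, and $M^{-C}\le\lambda_0\le M^C$.

The steps may be chosen adaptively, with full knowledge of $\pi$. The range of $t$ is long enough to reach a near-optimal error, as the next result shows.

**Corollary 3.4.** On the event of Theorem 3.3, the following hold for large $M$.

1. In the stated range, $\varepsilon(Y^{(t)})=M^{O(1)}\gamma_M(1+T_t)^{-p+O(1/\log M)}$, where $p=1/4$ for MSIP and $p=1/2$ for DMGD.
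2. For each fixed $m\ge0$ there is $C_m$ such that no stable schedule reaches error $M^m\varepsilon_M$ in fewer than $M^{-C_m}\tau_{M-1}$ iterations.
3. The steps $\eta_t=1/\lambda_0(Y^{(t)})$ reach error $M^{O(1)}\varepsilon_M$ within $M^{O(1)}\tau_{M-1}$ iterations.

Up to factors $M^{O(1)}$, the time $\tau_{M-1}$ equals $\varepsilon_M^{-2}$ for MSIP and $2^M\varepsilon_M^{-1}$ for DMGD.

The gap has a simple cause. In one well-conditioned basis, $H$ is comparable to $\operatorname{diag}(\gamma_{M+j}^2)$, while the MSIP preconditioner is comparable to $\operatorname{diag}(\gamma_{M-1-j}^2)$. The two sequences run in opposite directions, so the preconditioner damps most strongly the directions in which the objective is flattest. The main work is to carry this picture along a nonlinear trajectory with superexponentially many steps. The proofs are in Appendices A.1–A.5.

### 3.2 Arbitrary descent schedules and WFR-IPS

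A schedule can decrease the MMD without being stable. The next result covers all such schedules, as well as the flow (2), at the price of a specially chosen start.

**Proposition 3.5.** Under Assumption 3.1, there is $C=C(\sigma,A,c_{\rm tr})$ with the following property for large $M$. For every $0\le j<M$, there is a nonempty open set of starts with positive optimal weights and error at most $M^C\gamma_{M+j}$, from which the MMD stays above $M^{-C}\gamma_{M+j}$:

1. along MSIP with any positive steps that do not increase the MMD, as long as $T_t\le M^{-C}\gamma_M/\gamma_{M+j}$;
2. along WFR-IPS started at the optimal weights, for all times $t\le M^{-C}\gamma_{M+j}^{-2}$.

Taking $M-j$ to be a large constant shows that WFR-IPS can need time $M^{-O(1)}\varepsilon_M^{-2}$ to come within a factor of two of the optimum. The proof is in Appendix A.6.

### 3.3 A local barrier in every dimension

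**Theorem 3.6.** Let $d\ge1$, and let $Y$ be a fixed point of MSIP with distinct nodes, nonzero weights, and $\varepsilon=\varepsilon(Y)\le\frac12\|v_0\|_{\rm RKHS}$. Consider the Jacobian at $Y$ of the iteration (1) with step $\eta>0$.

1. Let $\kappa$ be a Matérn kernel of smoothness $\nu>1$. Let $\pi$ have a smooth positive density whose logarithm has bounded derivatives of every positive order. Then the Jacobian has a real eigenvalue of at least $1-C\eta\varepsilon^2$.
2. Let $\kappa$ be Gaussian, let $\pi$ be a nondegenerate Gaussian, and suppose that the weights are positive. Then the Jacobian has a real eigenvalue of at least $1-C\eta\varepsilon^2\log(2M/\varepsilon)$.

The constant $C$ depends only on $\kappa$ and $\pi$.

Part 1 covers Student distributions, for example. The proof, in Appendix A.7, translates all the nodes together. Reweighting almost cancels this motion in the objective, but the preconditioner assigns it a cost of order one.

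## 4 DISCUSSION

The descent guarantees for MSIP and WFR-IPS cannot be upgraded to reaching a near-optimal error in time polynomial in $M$. For MSIP with stable steps, or with descent steps of size at most one, this fails even for the uniform law on an interval. The obstacle lies in the dynamics, since the Gauss nodes $Z$ are already near-optimal.

These results are consistent with the experiments of Belhadji et al. (2025), which use few particles and often start far from the data. Our comparison with DMGD concerns large $M$ and exact arithmetic, with each method allowed steps up to its own stability limit. Theorem 3.3 does not cover distant starts, momentum, or regularized kernel matrices. For $d\ge2$ we control only the linearization, and a trajectory law like (3) remains open.

## A Proofs

In A.1–A.6, Assumption 3.1 holds and $M$ is large. We write $x\lesssim y$ if $x\le M^cy$, where $c$ depends only on $\sigma$ and $A$. We write $x\approx y$ if both directions hold, and $O^*(y)$ for a quantity of norm $\lesssim y$. The threshold for $M$ may depend on $a$, but **these exponents $c$ do not**.

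The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^2}$ are taken on $[-1,1]$. We use Markov's inequality $\|p'\|_\infty\le(\deg p)^2\|p\|_\infty$ freely. Note that $\gamma_{n+1}\approx\gamma_n$ for $n\le 2M$, and $\gamma_m\lesssim\gamma_n$ for $m\ge n$.

### A.1 Polynomial estimates and proof of Proposition 3.2

Put $\varphi(x)=e^{-x^2/(2\sigma^2)}$ and $e_y(x)=e^{xy/\sigma^2}$, so that $\kappa(x,y)=\varphi(x)\varphi(y)e_y(x)$. The RKHS $\mathcal F$ of the kernel $e_y(x)$ has norm

$$\Big\|\sum_n f_nx^n\Big\|^2=\sum_n n!\,\sigma^{2n}f_n^2.$$

Let $\rho=\varphi\pi$ and $v=\int e_x\,d\rho(x)$. In terms of the rescaled weights $w_i=\varphi(y_i)\hat w_i$, we have $\varepsilon(Y)=\|v-\sum_iw_ie_{y_i}\|$.

**Lemma A.1.** Let $0\le n\le2M$.

1. A polynomial $p$ of degree at most $n$ satisfies $\|p\|\lesssim\|p\|_\infty/\gamma_n$.
2. For $f\in\mathcal F$, some polynomial $p$ of degree less than $n$ satisfies $\|f-p\|_{C^2}\lesssim\gamma_n\|f\|$.

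*Proof.* The coefficient of $x^{m-2i}$ in the Chebyshev polynomial $\mathsf T_m$ has modulus at most $2^mm^i/i!$. Also $(m-2i)!\le m!\,(e/m)^{2i}$. Hence $\|\mathsf T_m\|\le e^{e/\sigma^2}/\gamma_m$. The Chebyshev coefficients of $p$ have modulus at most $2\|p\|_\infty$, which gives part 1.

The $m$th Chebyshev coefficient of $f$ has modulus at most $2R^{-m}$ times the maximum of $|f|$ on the Bernstein ellipse of parameter $R$. We have $|f(z)|\le e^{|z|^2/(2\sigma^2)}\|f\|$. For $R=\max(1,2\sigma\sqrt m)$, the ellipse lies in $|z|^2\le\sigma^2m+1$. By Stirling's formula, the coefficient is therefore at most $C_\sigma(m+1)\gamma_m\|f\|$. Now sum over $m\ge n$, using $\|\mathsf T_m\|_{C^2}=O((m+1)^4)$ and $\gamma_{n+i}\le\gamma_n\gamma_i$. ∎

If $\deg p\le2M$, then $|p|\ge\frac12\|p\|_\infty$ on some interval of length $1/(8M^2)$. Hence

$$\|p\|_\infty\lesssim\int|p|\,d\rho. \tag{4}$$

Let $\bar w_i>0$ be the Gauss weights of $\rho$ at $Z$, and let $\bar W=\operatorname{diag}(\bar w)$. Split

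$$v=v^\circ+v^\dagger,\qquad v^\circ=\sum_i\bar w_ie_{z_i}.$$

The Gauss rule is exact below degree $2M$ and has mass at most one. Lemma A.1 therefore gives $\varepsilon(Z)\le\|v^\dagger\|\lesssim\gamma_{2M}$.

Conversely, for any $Y\in\mathbb R^M$, scale $f=\prod_i(x-y_i)^2$ so that $\|f\|_\infty=1$. Then $\varepsilon(Y)\ge\int f\,d\rho/\|f\|\gtrsim\gamma_{2M}$ by (4) and Lemma A.1. This proves Proposition 3.2. ∎

Let $L_i$ be the Lagrange polynomials of $Y$, and let $\omega=\omega_Y=2^M\prod_i(x-y_i)$.

**Lemma A.2.** We have $\bar w_i\approx1$. There is a cube $\mathcal N\subset[-1,1]^M$, centered at $Z$ and of side $\approx1$, on which the nodes are distinct and

$$\|L_i\|_\infty\lesssim1,\qquad\|\omega\|_\infty\lesssim1,\qquad|\omega'(y_i)|\approx1.$$

For $Y\in\mathcal N$ and $f\in\mathcal F$,

$$\|f\|_{C^2}\lesssim|f(Y)|+\gamma_M\|f\|,\qquad \|f\|_{C^2}\lesssim|f(Y)|+|f'(Y)|+\gamma_{2M}\|f\|. \tag{5}$$

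If $f(Y)=0$ and $0\le j<M$, some polynomial $q$ of degree less than $j$ satisfies

$$\|f-\omega q\|_{C^2}\lesssim\gamma_{M+j}\|f\|. \tag{6}$$

*Proof.* First take $Y=Z$. By (4), $1\le\|L_i\|_\infty^2\lesssim\int L_i^2d\rho=\bar w_i\le1$. Since $|L_i|\ge\frac12$ on an interval of length $1/(8M^2)$, (4) also gives $(1\pm z_i)\bar w_i=\int(1\pm x)L_i^2d\rho\gtrsim1$. Thus a polynomially small cube around $Z$ lies in $[-1,1]^M$.

On a sufficiently small cube of this kind, the Lagrange polynomials of $Z$, evaluated at $Y$, form a matrix within $\frac12$ of the identity. So the nodes are distinct and their own Lagrange polynomials are $O^*(1)$.

The polynomial $\omega/2$ is $\mathsf T_M$ minus its interpolant, so $\|\omega\|_\infty\lesssim1$. The polynomial $\omega'(y_i)L_i$ has degree $M-1$ and leading coefficient $2^M$. By Chebyshev's extremal theorem its sup norm is at least $4$. Hence $|\omega'(y_i)|\approx1$.

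The Hermite basis polynomials $(x-y_i)L_i^2$ and $(1-2L_i'(y_i)(x-y_i))L_i^2$ are also $O^*(1)$. To obtain (5), apply Lemma A.1 with $n=M$ or $n=2M$, and expand the approximant in the Lagrange or Hermite basis. To obtain (6), take $n=M+j$ and subtract from the approximant its Lagrange interpolant. ∎

We will shrink $\mathcal N$ twice more, by polynomial factors that do not depend on $a$.

### A.2 Derivatives with respect to the nodes

Let $e'_y=\partial_ye_y$, which represents $f\mapsto f'(y)$. Put $U=\operatorname{span}\{e_{y_i}\}$ and $V=U+\operatorname{span}\{e'_{y_i}\}$, with orthogonal projections $\Pi$ and $\Pi_V$. Define

$$r=(1-\Pi)v,\qquad r_\perp=(1-\Pi_V)v,\qquad b=r'(Y),\qquad g_i=(1-\Pi)e'_{y_i},\qquad S_{il}=\langle g_i,g_l\rangle.$$

With $W=\operatorname{diag}(w)$, we have $\nabla F_M=-Wb$, $H=WSW$ and $P=W\Gamma W$, where

$$\Gamma=\sigma^{-2}\big(\langle e_{y_i},e_{y_l}\rangle\big)_{i,l}\ \text{ for MSIP},\qquad\Gamma=\gamma_M^2W^{-2}\ \text{ for DMGD}.$$

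Thus $P^{-1}H$ is similar to $J=\Gamma^{-1}S$, and one step of (1) is

$$W\Delta Y=\eta u,\qquad u=\Gamma^{-1}b. \tag{7}$$

Let $\ell_l=\Pi L_l$ and $h_l=\Pi_V\big((x-y_l)L_l^2\big)$. These satisfy $\ell_l(y_i)=h_l'(y_i)=\delta_{il}$ and $h_l(Y)=0$. By Lemma A.1 and (5),

$$\|\ell_l\|\lesssim1/\gamma_M,\qquad\|h_l\|\lesssim1/\gamma_{2M},\qquad\|\ell_l\|_{C^2}+\|h_l\|_{C^2}\lesssim1.$$

The $\ell_l$ are the basis of $U$ dual to the $e_{y_l}$. The $h_l$ are the basis of $V\ominus U$ dual to the $g_l$. Hence

$$w_l=\langle v,\ell_l\rangle,\qquad(S^{-1}b)_l=\langle v,h_l\rangle,\qquad|S^{-1}|\lesssim\gamma_{2M}^{-2},\qquad\|r\|^2=|S^{-1}b|_S^2+\|r_\perp\|^2. \tag{8}$$

The objects $r,r_\perp,w,b$ are linear in $v$. A superscript $\circ$ or $\dagger$ means that $v$ is replaced by $v^\circ$ or $v^\dagger$. By (8),

$$w^\circ=\bar w+O^*(|Y-Z|),\qquad|w^\dagger|\lesssim\gamma_{2M}/\gamma_M,\qquad|S^{-1}b^\dagger|_S\lesssim\gamma_{2M}. \tag{9}$$

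After shrinking $\mathcal N$, all $w_i$ are therefore positive and $\approx1$.

Next, $\|r\|^2=\int r\,d\rho\le\|r\|_\infty$, and likewise for $r_\perp$. Since $r$ vanishes on $Y$ and $r_\perp$ vanishes doubly there, (5) gives

$$\|r\|\lesssim\gamma_M,\qquad|b|\lesssim\gamma_M^2,\qquad\|r_\perp\|\lesssim\gamma_{2M},\qquad\|r_\perp\|_{C^2}\lesssim\gamma_{2M}^2. \tag{10}$$

Taylor's formula gives $\|r^\circ_\perp\|^2=\sum_i\bar w_ir_\perp^\circ(z_i)\lesssim|Y-Z|^2\|r_\perp^\circ\|_{C^2}$. With (5), it follows that $\|r_\perp^\circ\|_{C^2}\lesssim|Y-Z|^2\gamma_{2M}^2$. By subtraction, $\|r^\dagger_\perp\|_{C^2}\lesssim\gamma_{2M}^2$.

**Lemma A.3.** Let a dot denote differentiation at $Y\in\mathcal N$ in a direction $\xi$. Then $\dot w=O^*(|\xi|)$, and there are matrices $D,E=O^*(|\xi|)$ such that

$$\dot S=E^\top S+SE,\qquad\dot\Gamma=D^\top\Gamma+\Gamma D,\qquad\dot b=-SW\xi+E^\top b+O^*(\gamma_{2M}^2|\xi|).$$

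The last formula also holds for $(b^\dagger,W^\dagger)$. It holds for $(b^\circ,W^\circ)$ with an extra factor $|Y-Z|^2$ in the error.

*Proof.* Set $(E^\top)_{il}=\xi_ih_l''(y_i)-\xi_l\ell_l'(y_i)$. Differentiating $r=v-\sum_lw_le_{y_l}$ determines $(1-\Pi)\dot r$, and differentiating $r(y_l)=0$ determines $\Pi\dot r$. This gives

$$\dot r=-\sum_lw_l\xi_lg_l-\sum_l\xi_lb_l\ell_l.$$

Now $\dot b_i=\dot r'(y_i)+\xi_ir''(y_i)$ and $r=\sum_lb_lh_l+r_\perp$. This yields the formula for $\dot b$, with error $\xi_ir_\perp''(y_i)$ in coordinate $i$. The same calculation applies to $v^\circ$ and $v^\dagger$.

Pairing $\dot r$ with $\ell_i$ and using (10) gives

$$\dot w_i=\sum_l\xi_l\big(b_l\langle\ell_l,\ell_i\rangle-w_l\ell_i'(y_l)\big)=O^*(|\xi|).$$

From $g_i=e'_{y_i}-\sum_l\ell_l'(y_i)e_{y_l}$ we get $\langle\dot g_i,g_k\rangle=\xi_ig_k''(y_i)-\sum_l\xi_l\ell_l'(y_i)S_{lk}$. Since $g_k=\sum_lS_{lk}h_l$, this equals $(E^\top S)_{ik}$, which proves the formula for $\dot S$.

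For MSIP, expanding $\Pi e'_{y_i}$ gives the formula for $\dot\Gamma$ with $(D^\top)_{il}=\xi_i\ell_l'(y_i)$. For DMGD, take $D=-\dot WW^{-1}$. ∎

### A.3 The two opposite gradings

For $0\le j<M$, put $\alpha_j=\gamma_{M+j}$. Put $\beta_j=\gamma_{M-1-j}$ for MSIP and $\beta_j=\gamma_M$ for DMGD, so that $\tau_j=(\beta_j/\alpha_j)^2$. For $j\le l$ we have $\alpha_l\le\alpha_j$ and $\beta_j\lesssim\beta_l$. Moreover,

$$\frac{\tau_{j}}{\tau_{j-1}}=16\sigma^4(M^2-j^2)\ \text{ for MSIP},\qquad\frac{\tau_j}{\tau_{j-1}}=4\sigma^2(M+j)\ \text{ for DMGD}. \tag{11}$$

Both ratios lie between $\sqrt M$ and $M^3$, and $\tau_0\approx1$.

**Lemma A.4.** For $Y\in\mathcal N$ there is a matrix $B$ with $|B|,|B^{-1}|\lesssim1$ such that, for all $c\in\mathbb R^M$,

$$|Bc|_S\approx\max_j\alpha_j|c_j|,\qquad|Bc|_\Gamma\approx\max_j\beta_j|c_j|.$$

*Proof.* Let $q_0,\dots,q_{M-1}$ be the orthonormal polynomials for the counting measure on $Y$. Let $B$ have columns $B_j=(q_j(y_i)/\omega'(y_i))_i$. Lemma A.2 gives $|B|,|B^{-1}|\lesssim1$ and $\|q_j\|_\infty\lesssim1$.

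For the first form, use

$$|x|_S=\sup\{x\cdot f'(Y):\ \|f\|\le1,\ f(Y)=0\}.$$

If $\deg q<j$, then $B_j\cdot(\omega q)'(Y)=\sum_iq_j(y_i)q(y_i)=0$. So (6) gives $|B_j|_S\lesssim\alpha_j$. Conversely, $f=\omega q_j$ satisfies $Bc\cdot f'(Y)=c_j$ and $\|f\|\lesssim1/\alpha_j$. So $|Bc|_S\gtrsim\alpha_j|c_j|$.

The second claim is immediate for DMGD. For MSIP, use $\sigma|x|_\Gamma=\sup\{x\cdot f(Y):\|f\|\le1\}$. For a polynomial $p$, the number $2^MB_j\cdot p(Y)$ is the divided difference of $q_jp$ on $Y$. It vanishes if $\deg p<M-1-j$ and is nonzero if $\deg p=M-1-j$. The first fact and Lemma A.1 give $|B_j|_\Gamma\lesssim\beta_j$.

Now let $p$, of degree less than $M$, interpolate the values $q_j(y_i)\omega'(y_i)$. Then $\|p\|_\infty\lesssim1$ and $Bc\cdot p(Y)=c_j$. In particular $B_l\cdot p(Y)=0$ for $l<j$, so the second fact forces $\deg p\le M-1-j$. Hence $\|p\|\lesssim1/\beta_j$ and $|Bc|_\Gamma\gtrsim\beta_j|c_j|$. ∎

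Let $\lambda_0\ge\dots\ge\lambda_{M-1}$ be the eigenvalues of $J$. By Lemma A.4 and the min–max principle,

$$\lambda_j\approx1/\tau_j. \tag{12}$$

Choose any eigenbasis $X=(x_0,\dots,x_{M-1})$ that is orthogonal for both $S$ and $\Gamma$. Normalize it by $|x_j|_S=\alpha_j$, so that $|x_j|_\Gamma\approx\beta_j$.

By Lemma A.4, the coefficient of $B_l$ in $x_j$ is $O^*(\min(\alpha_j/\alpha_l,\beta_j/\beta_l))=O^*(1)$. By orthogonality, the same bound holds for the coefficient of $x_l$ in $B_j$. Since $X^\top SX$ and $X^\top\Gamma X$ are diagonal, we obtain

$$|X|,\ |X^{-1}|\lesssim1,\qquad|Sx_j|\lesssim\alpha_j^2,\qquad|\Gamma x_j|\lesssim\beta_j^2. \tag{13}$$

Partition the indices into *clusters* $I$ by cutting wherever $\lambda_j(Z)/\lambda_{j+1}(Z)>1+1/M$. Let $\lambda_I=\lambda_j(Z)$ and $\alpha_I=\alpha_j$, where $j=\min I$.

**Lemma A.5.** After shrinking $\mathcal N$, we have $\lambda_I/3\le\lambda_j(Y)\le3\lambda_I$ and $\alpha_j\approx\alpha_I$ for $j\in I$. The spectral projector $R_I(Y)$ of $J$ for the cluster $I$ is smooth on $\mathcal N$, with $|R_I|\lesssim1$ and $\dot R_I=O^*(|\xi|)$.

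*Proof.* Along a line, the symmetric matrix $\Gamma^{-1/2}S\Gamma^{-1/2}$ is analytic, so it has analytic eigenvalues and orthonormal eigenvectors (Rellich's theorem; Kato, 1976, Chapter II). Lemma A.3 and (13) give

$$\frac{\dot\lambda_j}{\lambda_j}=\frac{x_j^\top\dot Sx_j}{|x_j|_S^2}-\frac{x_j^\top\dot\Gamma x_j}{|x_j|_\Gamma^2}=O^*(|\xi|).$$

On a smaller cube, each eigenvalue therefore stays within a factor $1+1/(10M)$ of its value at $Z$. This gives the first claim. It also keeps the ratio of eigenvalues from different clusters above $1+1/(2M)$, so $R_I$ is smooth. Within a cluster $\tau_j\approx\tau_l$, and the opposite monotonicity of $\alpha$ and $\beta$ gives $\alpha_j\approx\alpha_l$. The bound on $|R_I|$ follows from (13).

Differentiate $R_I^2=R_I$ and $JR_I=R_IJ$. The $(l,j)$ entry of $X^{-1}\dot R_IX$ vanishes unless exactly one of $l,j$ lies in $I$. In that case its modulus is

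$$\frac{|x_l^\top(\dot S-\lambda_j\dot\Gamma)x_j|}{|x_l|_\Gamma^2\,|\lambda_l-\lambda_j|}\lesssim\frac{\alpha_l^2+\alpha_j^2+\lambda_j\beta_l^2}{\alpha_l^2+\lambda_j\beta_l^2}\,|\xi|.$$

If $j>l$, then $\alpha_j\le\alpha_l$. If $j<l$, then $\alpha_j^2\approx\lambda_j\beta_j^2\lesssim\lambda_j\beta_l^2$. In both cases the entry is $O^*(|\xi|)$. ∎

### A.4 Proof of Theorem 3.3

Put $\delta=M^{-a}$ and $\theta=\delta^{-4}/\tau_{M-1}\le1$. The range of the theorem is $T_t\le1/\theta$. We take $a_0$ large enough that $\delta^{1/4}$ absorbs all the polynomial factors below.

**Step 1: A displacement that the iteration treats almost linearly.** Define

$$n^\circ=-S^{-1}b^\circ,\qquad Q=(S+\theta\Gamma)^{-1},\qquad\zeta=Qb^\dagger,\qquad n=n^\circ-\zeta.$$

Substituting in (7) gives

$$u=-Jn+\theta\zeta. \tag{14}$$

We claim that, on $\mathcal N$,

$$|\zeta|\lesssim\delta^2,\qquad n=\bar W(Y-Z)+O^*(|Y-Z|^2+\delta^2),\qquad\dot n=\bar W\xi+O^*\big((|Y-Z|+\delta^2)|\xi|\big). \tag{15}$$

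Take $|\xi|=1$. By (8) and Taylor's formula,

$$n_l^\circ=-\sum_i\bar w_ih_l(z_i)=\bar w_l(y_l-z_l)+O^*(|Y-Z|^2).$$

Lemma A.3 and (8) give $\dot n^\circ=W^\circ\xi-En^\circ+O^*(|Y-Z|^2)$. In view of (9), it remains to show that $\zeta$ and $\dot\zeta$ are $O^*(\delta^2)$.

We first check that, for every $j$,

$$\sqrt\theta\,\beta_j\ \lesssim\ \gamma_{2M}/\delta^2\ \lesssim\ \max(\alpha_j,\sqrt\theta\,\beta_j). \tag{16}$$

We have $\sqrt\theta\,\beta_j=\delta^{-2}\gamma_{2M-1}\beta_j/\beta_{M-1}$, which gives the left inequality. If $M-1-j\le4a+1$, then $\beta_j/\beta_{M-1}\ge1/M$ for large $M$. Otherwise $\alpha_j/\gamma_{2M-1}\ge(2\sigma\sqrt M)^{4a+1}\ge\delta^{-2}$. This gives the right inequality.

In the eigenbasis, $Q=\sum_jx_jx_j^\top/(\alpha_j^2+\theta|x_j|_\Gamma^2)$. By (9), $|x_j\cdot b^\dagger|\lesssim\alpha_j\gamma_{2M}$. Hence (13) and (16) give

$$|Q|\lesssim\frac{\delta^4}{\gamma_{2M}^2},\qquad|QS|+|\theta Q\Gamma|\lesssim1,\qquad|\zeta|\lesssim\max_j\frac{\alpha_j\gamma_{2M}}{\alpha_j^2+\theta\beta_j^2}\lesssim\delta^2,$$

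$$|\theta\Gamma\zeta|\lesssim\max_j\frac{\theta\beta_j^2\alpha_j\gamma_{2M}}{\alpha_j^2+\theta\beta_j^2}\le\max_j\sqrt\theta\,\beta_j\gamma_{2M}\lesssim\frac{\gamma_{2M}^2}{\delta^2}.$$

Differentiate $(S+\theta\Gamma)\zeta=b^\dagger$ using Lemma A.3, and substitute $b^\dagger-S\zeta=\theta\Gamma\zeta$. This gives

$$\dot\zeta=-QS(W^\dagger\xi+E\zeta)-\theta Q\Gamma D\zeta+Q(E-D)^\top\theta\Gamma\zeta+Q\,O^*(\gamma_{2M}^2).$$

Each term is $O^*(\delta^2)$, which proves (15).

**Step 2: One iteration.** Define $N_I=|R_In|_S/\alpha_I$. By (13), $N_I\approx|R_In|$. By (14),

$$|u|\lesssim\sum_I\lambda_IN_I+\theta\delta^2. \tag{17}$$

Suppose that $Y=Y^{(t)}$ satisfies $|Y-Z|\le\bar\delta:=\delta^{3/4}$. A stable step has $\eta\lesssim1$ by (12), so $|\Delta Y|\lesssim\eta|u|\lesssim\bar\delta$. The segment $Y_s=Y+s\Delta Y$, $0\le s\le1$, therefore lies in $\mathcal N$. Keeping $u=u(Y)$ fixed, put

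$$p(s)=R_I(Y_s)\big[n(Y_s)+(1-s)\eta u\big].$$

The bracket is $O^*(\bar\delta)$. By (7), (9) and (15), its derivative is $O^*(\bar\delta\eta|u|)$. Lemma A.5 then gives $\dot p=O^*(\bar\delta\eta|u|)$.

Since $p$ lies in the range of $R_I$, (13) gives $|Sp|\lesssim\alpha_I|p|_S$. With $S$ evaluated at $Y_s$, it follows that

$$\Big|\frac{d}{ds}|p|_S^2\Big|=2\,\big|Sp\cdot(\dot p+Ep)\big|\lesssim\alpha_I\,\bar\delta\eta|u|\,|p|_S.$$

So $|p|_S/\alpha_I$ changes by $O^*(\bar\delta\eta|u|)$ along the segment. At $s=1$ it equals $N_I^{(t+1)}$. At $s=0$, (14) gives $p(0)=(1-\eta J)R_In+\eta\theta R_I\zeta$. Hence

$$N_I^{(t+1)}=\chi_{I,t}N_I^{(t)}+O^*\big(\bar\delta\eta_t|u_t|+\eta_t\theta\delta^2\big), \tag{18}$$

where $\chi_{I,t}$ lies between the smallest and largest of the numbers $|1-\eta_t\lambda_j|$, $j\in I$. For $0\le x\le2-1/M$ we have $1-x\le|1-x|\le1-x/(2M)$. Therefore

$$1-3\eta_t\lambda_I\le\chi_{I,t}\le1-\frac{\eta_t\lambda_I}{6M}. \tag{19}$$

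**Step 3: The trajectory is short.** Sum (18) over the clusters, and use (17) to absorb the term in $|u_t|$:

$$\sum_IN_I^{(t+1)}\le\sum_IN_I^{(t)}-\frac{\eta_t}{12M}\sum_I\lambda_IN_I^{(t)}+O^*(\eta_t\theta\delta^2).$$

Suppose that $Y^{(0)},\dots,Y^{(t)}$ lie within $\bar\delta$ of $Z$ and that $T_{t+1}\le1/\theta$. Initially $\sum_IN_I^{(0)}\lesssim\delta$. Telescoping and using (17) again, we obtain

$$\sum_{s\le t}\eta_s|u_s|\lesssim\delta.$$

Thus $|Y^{(t+1)}-Z|=O^*(\delta)\le\bar\delta$. By induction, all iterates in the range of the theorem lie within $\bar\delta$ of $Z$. In particular their nodes are distinct, their weights are positive, and $\lambda_0\approx1$. Moreover, the error terms in (18) sum to $O^*(\delta^{7/4})$ over the whole range.

**Step 4: Lower bound.** By (15) and Lemma A.5, the initial value of $R_In$ is

$$R_I(Z)\bar W(Y^{(0)}-Z)+O^*(\delta^2).$$

The projector $R_I(Z)$ has trace at least one, so $R_I(Z)\bar W$ has a diagonal entry $c_I\gtrsim1$, say in position $i$. Condition on all coordinates of $Y^{(0)}$ except the $i$th. The $i$th component of the main term is then uniform on an interval of length $2c_I\delta$. Its modulus is below $c_I\delta/M^2$ with probability at most $M^{-2}$.

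By a union bound, with probability at least $1-1/M$ we have $N_I^{(0)}\gtrsim\delta$ for every $I$. This event does not depend on the steps, and we assume it from now on.

Suppose that $\lambda_IT_t\le1/6$. Then (19) gives $\prod_{s<t}\chi_{I,s}\ge1/2$. By (18) and Step 3,

$$N_I^{(t)}\ge\tfrac12N_I^{(0)}-O^*(\delta^{7/4})\gtrsim\delta.$$

Since $|\zeta|\lesssim\delta^2$, it follows that $|R_In^\circ|_S\gtrsim\delta\alpha_I$. The projector $R_I$ is orthogonal for $S$. So (8), (9) and Proposition 3.2 give

$$|R_In^\circ|_S\le|S^{-1}b|_S+|S^{-1}b^\dagger|_S\le\varepsilon(Y^{(t)})+O^*(\gamma_{2M})\lesssim\varepsilon(Y^{(t)}).$$

By (12), there is therefore a constant $c_1$ such that

$$T_t\le M^{-c_1}\tau_j\quad\Longrightarrow\quad\varepsilon(Y^{(t)})\gtrsim\delta\alpha_j. \tag{20}$$

**Step 5: Upper bound.** On the segment of Step 2 we have $|S|\lesssim\gamma_M^2$ and $|b|=|b^\dagger-Sn^\circ|\lesssim\bar\delta\gamma_M^2$. The derivative of $F_M(Y_s)$ is $-b\cdot W\Delta Y$, which equals $-\eta|u|_\Gamma^2$ at $s=0$. By Lemma A.3,

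$$\frac{d^2}{ds^2}F_M(Y_s)=\eta^2|u|_{S(Y)}^2+O^*(\bar\delta\gamma_M^2\eta^2|u|^2).$$

Now $|u|_S^2\le\lambda_0|u|_\Gamma^2$, and $\gamma_M|u|\lesssim|u|_\Gamma$ by Lemma A.4. Since $1-\eta\lambda_0/2\ge1/(2M)$, Taylor's formula gives

$$F_M(Y^{(t+1)})\le F_M(Y^{(t)})-\frac{\eta_t}{4M}|u_t|_\Gamma^2. \tag{21}$$

In particular, the error is nonincreasing.

Write $S^{-1}b=\sum_lc_lx_l$. By (8) and (13), $|c_l|\lesssim1$, and

$$2F_M=\|r_\perp\|^2+\sum_l\alpha_l^2c_l^2,\qquad|u|_\Gamma^2=\sum_l\lambda_l\alpha_l^2c_l^2. \tag{22}$$

Splitting the first sum at $l=j$ gives $F_M\le M^{c}(\alpha_j^2+\tau_j|u|_\Gamma^2)$ for a constant $c$. By (21), each step then multiplies the positive part of $F_M-M^c\alpha_j^2$ by at most $\exp(-\eta_t/(4M^{c+1}\tau_j))$. Since $F_M\le1$ and $\log(1/\alpha_j^2)\le M^2$, there is a constant $c_2$ such that

$$T_t\ge M^{c_2}\tau_j\quad\Longrightarrow\quad\varepsilon(Y^{(t)})\lesssim\alpha_j. \tag{23}$$

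**Step 6: Conclusion.** Fix an integer $k\ge2\max(c_1,c_2)+1$. By (11), we may apply (20) with $j=j(T_t)+k$ and (23) with $j=j(T_t)-k$. If the first index exceeds $M-1$, use $\varepsilon\gtrsim\gamma_{2M}$ instead. If the second is negative, use $\varepsilon\lesssim\gamma_M$ from (10). Shifting an index by $k$ changes $\gamma$ by a polynomial factor, so (3) follows. ∎

### A.5 Proof of Corollary 3.4

We have $\log(\gamma_M/\gamma_{M+j})=\frac j2\log M+O(j)$. By (11) and the bound $M(M-1)\cdots(M-j)\ge(M/e)^{j+1}$,

$$\log\tau_j=\frac{j}{2p}\log M+O(j+\log M).$$

Also $\log(1+T)=\log\tau_{j(T)}+O(\log M)$. Together with (3), this gives part 1.

By (3) and Proposition 3.2, an iterate in the range of the theorem with error at most $M^m\varepsilon_M$ has $j(T_t)\ge M-O(1)$. It therefore has $T_t\ge M^{-O(1)}\tau_{M-1}$. An iterate outside the range satisfies this bound by definition. Every step taken from within the range is $O^*(1)$, so part 2 follows.

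The steps in part 3 are $\approx1$. The last iterate in the range has $j(T_t)\ge M-O(1)$, so (3) gives part 3.

The values of $\tau_{M-1}$ follow from Proposition 3.2, from $\gamma_0=1$, and from $\gamma_M^2/\gamma_{2M}=\binom{2M}{M}^{1/2}\approx2^M$. ∎

### A.6 Proof of Proposition 3.5

Let $\delta=M^{-a}$ for a large constant $a$. Let $p_j$ be the orthonormal polynomial of degree $j$ for $\rho$. By (4), $\|p_j\|_\infty\lesssim1$.

By Lemma A.2 and Markov's inequality, the $z_i$ are separated by $\gtrsim1$, and $\omega_Z+\delta p_j$ changes sign within $O^*(\delta)$ of each of them. Its zeros thus form a configuration $Y\in\mathcal N$ with $\omega_Y=\omega_Z+\delta p_j$.

The polynomial $\omega_Z$ is $\rho$-orthogonal to all degrees below $M$, so $\omega_Y$ is $\rho$-orthogonal to all degrees below $j$. Applying (6) to $r$ gives $\|r\|^2=\int r\,d\rho\lesssim\gamma_{M+j}\|r\|$. Hence $\varepsilon(Y)\lesssim\gamma_{M+j}$.

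Now let $|Y'-Y|\le\delta^2$. Since $\partial\omega/\partial y_i=-\omega'(y_i)L_i=O^*(1)$, we have $\int\omega_{Y'}p_j\,d\rho=\delta+O^*(\delta^2)$. The test function $\omega_{Y'}p_j$ vanishes on $Y'$ and has norm $O^*(1/\gamma_{M+j})$. So every rule with nodes $Y'$ has MMD $\gtrsim\delta\gamma_{M+j}$.

Take as starts all configurations at distance less than $\delta^2/2$ from $Y$ whose error is less than $2\varepsilon(Y)$. It suffices to show that the nodes move by less than $\delta^2/2$ in the stated times.

For MSIP, Lemma A.4 and (22) give $\gamma_M|u|\lesssim|u|_\Gamma\le\sqrt{\lambda_0}\,\varepsilon$. The error does not increase, so each step has length $O^*(\eta_t\gamma_{M+j}/\gamma_M)$. This proves part 1.

For WFR-IPS, let $\mathcal E$ be half the squared MMD. By (2),

$$-\dot{\mathcal E}=\frac1{c_{\rm tr}}\sum_i\tilde w_i\dot y_i^2+4\sum_i\Big(\frac{d}{dt}\sqrt{\tilde w_i}\Big)^2.$$

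By Cauchy–Schwarz, each $\sqrt{\tilde w_i}$ moves by at most $\sqrt{t\,\mathcal E(0)}\lesssim\sqrt t\,\gamma_{M+j}$. The weights therefore remain $\approx1$ for $t\le M^{-C}\gamma_{M+j}^{-2}$. A second application of Cauchy–Schwarz bounds the displacement of the nodes by $O^*(\sqrt{c_{\rm tr}t}\,\gamma_{M+j})$. This proves part 2. ∎

### A.7 Proof of Theorem 3.6

For a finite signed measure, let $\|\cdot\|$ denote the norm of its kernel mean embedding. Put $\mu=\sum_i\hat w_i\delta_{y_i}$ and $\Delta=\pi-\mu$, so that $\|\Delta\|=\varepsilon>0$.

**Step 1: Reduction to translations.** For the Gaussian kernel, $\bar\kappa$ is a positive multiple of $\kappa$. A Matérn kernel has spectral density proportional to $(c_0+|z|^2)^{-\nu-d/2}$, and its $\bar\kappa$ has spectral density proportional to $(c_0+|z|^2)^{1-\nu-d/2}$. In both cases $\bar{\boldsymbol K}\succeq c\boldsymbol K\succ0$, where $c>0$ depends only on $\kappa$.

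At a fixed point, the Jacobian is $I-\eta(P\otimes I_d)^{-1}\nabla^2F_M$, and its eigenvalues are real. Let $e$ be a unit vector and $\xi=(e,\dots,e)$. Then

$$\xi^\top(P\otimes I_d)\xi=\hat w^\top\bar{\boldsymbol K}\hat w\ge c\|\mu\|^2=c(\|\pi\|^2-\varepsilon^2)\ge\tfrac34c\|\pi\|^2.$$

By the Rayleigh principle, it suffices to bound $\xi^\top\nabla^2F_M\,\xi$ from above.

**Step 2: Reweighting.** Let $p$ be the density of $\pi$, and let $\psi_s(x)=p(x+se)/p(x)$. Give the node $y_i+se$ the weight $\hat w_i\psi_s(y_i)$. Translating the resulting error measure by $-se$ gives exactly $\psi_s\Delta$. By translation invariance,

$$2F_M(Y+s\xi)\le\|\psi_s\Delta\|^2,$$

with equality at $s=0$.

In $L^1(|\Delta|)$ we have $\psi_s=1+sf_1+\frac12s^2f_2+o(s^2)$, where $f_1=\partial_ep/p$ and $f_2=\partial_e^2p/p$. The kernel is bounded, so this expansion passes to the embeddings. Comparing second-order terms gives

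$$\xi^\top\nabla^2F_M\,\xi\le\|f_1\Delta\|^2+\langle\Delta,f_2\Delta\rangle. \tag{24}$$

**Step 3: Matérn kernels.** The RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The functions $f_1$ and $f_2$ are bounded together with all their derivatives, so they are bounded multipliers of this space. By duality, $\|f_i\Delta\|\le C\varepsilon$. With (24), this proves part 1.

**Step 4: Gaussian kernels.** After a similarity transformation, we may assume that $\sigma=1$ and that $\pi$ is centered with diagonal covariance. Let $e$ be the first coordinate vector, and let $\varsigma^2$ be the variance in that direction. Then $f_1=-x_1/\varsigma^2$ and $f_2=x_1^2/\varsigma^4-1/\varsigma^2$.

For multi-indices $k$, put $m_k=(k!)^{-1/2}\int x^ke^{-|x|^2/2}\,d\Delta$, so that $\varepsilon^2=\sum_km_k^2$. Then

$$\|x_1\Delta\|^2=\sum_kk_1m_k^2,\qquad\langle\Delta,x_1^2\Delta\rangle=\sum_k\sqrt{(k_1+1)(k_1+2)}\,m_km_{k+2e}\le\sum_k(k_1+1)m_k^2.$$

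Because the weights are positive, $\hat w_i\le(\boldsymbol K\hat w)_i=v_0(y_i)\le e^{-c'|y_i|^2}$ for some $c'>0$. For a fixed $\vartheta>1$ close enough to one, Minkowski's inequality therefore gives

$$\Big(\sum_k\vartheta^{k_1}m_k^2\Big)^{1/2}\le\int e^{(\vartheta-1)x_1^2/2}\,d|\Delta|\le CM.$$

Jensen's inequality for the probability weights $m_k^2/\varepsilon^2$ now yields $\sum_kk_1m_k^2\le C\varepsilon^2\log(2M/\varepsilon)$. With (24), this proves part 2. ∎
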